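\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\Ev}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Optimal Distortion of Fair Committee Selection\\ with Limited Cardinal Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the election of a committee of size $k$, subject to arbitrary fairness constraints, when $n$ voters rank $m$ candidates in an unknown metric space and only a few voter--candidate distances can be queried. A voter pays her distance to the nearest committee member. Earlier algorithms with few queries in total achieve constant distortion for particular objectives, and they assume that voters and candidates coincide or that the metric is a line.

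We remove these assumptions and determine the optimal distortion. For every monotone symmetric norm of the voters' costs, $\poly(k,\log(nm),1/\eps)$ queries give distortion $5+\eps$, and distortion $2+\eps$ when voters and candidates coincide. For the egalitarian objective, neither constant can be lowered with $o(n)$ queries. Our main result is the trade-off below $5$. If the social cost is the $\ell_p$-norm of the $\ell$ largest costs, then distortion $D\in(1,5)$ has query complexity
\[
\min\Big\{n,\ \frac n\ell\Big(\frac4{D-1}\Big)^p\Big\},
\]
up to factors polynomial in $k$, $p$, $\log(nm)$, $1/(D-1)$ and $1/(5-D)$. In particular, for fixed $k$, polylogarithmically many queries give distortion $1+\eps$ for the utilitarian objective. The upper bounds hold under all constraints, and the lower bounds hold without any.
\end{abstract}

\section{Introduction}

A committee should be close to the people it represents, and it must often meet requirements on its composition, such as demographic quotas. In the metric model of elections, voters and candidates are points of a metric space and each voter ranks the candidates by distance. The \emph{distortion} of an algorithm is the worst-case ratio between the social cost of its committee and that of the best feasible committee~\cite{PR06,ABEPS18}. For a single winner, the optimal deterministic distortion is $3$~\cite{GHS20}. For three or more winners, rankings alone give no bound at all~\cite{CSV22,BCF24}.

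This has led to algorithms that also query a few distances. Burkhardt et al.~\cite{BCF24} obtain distortion $4$ with $2k$ queries, and $2$ with $O(k^2)$ queries, for the egalitarian (min-max) objective. Pulyassary and Swamy~\cite{PS25} obtain constant distortion for the sum of the $\ell$ largest costs with $k^2\,\mathrm{polylog}\,n$ queries. Gadekar, Gionis, Thejaswi and Tu~\cite{GGTT25} introduce group quotas, and obtain egalitarian distortion $5$ with $O(k\log^2k)$ queries and $3$ with $O(k^2)$ queries.

All of these bounds concern \emph{peer selection}, where the voters are the candidates. There a committee member's own ranking reveals who is farthest from her. In an ordinary election the candidates rank nobody. For that setting, the known results either count queries per voter~\cite{PS25} or assume that the metric is a line~\cite{FGP24}. Fotakis, Gourv\`es and Patsilinakos~\cite{FGP24} single out the missing rankings as an obstacle to using the peer-selection algorithms.

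In this paper we ask what the best distortion is for a given number of queries, and how it depends on the fairness constraints and on the objective. It turns out that the constraints affect only lower-order factors. The number of queries is governed by how much weight the objective puts on a small minority.

\paragraph{Our contributions.}
All of our upper bounds hold in general metric spaces, for an arbitrary family of feasible committees of size at most $k$. They use only the voters' rankings and voter--candidate queries. Write $L=\log(nm/\eps)$.

\smallskip
$\bullet$ For every monotone symmetric norm, $O(k^2\eps^{-2}L^4)$ queries give distortion $5+\eps$, and $2+\eps$ in peer selection (Theorem~\ref{thm:all}). The queries do not depend on the norm. For the egalitarian objective and $2\le k=o(n)$, any smaller constant requires $\Omega(n)$ queries (Theorems~\ref{thm:lower} and~\ref{thm:peer}).

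\smallskip
$\bullet$ For the $\ell_p$-norm of the $\ell$ largest costs, we determine the query complexity of every distortion $D\in(1,5)$, up to the polynomial factors listed in the abstract (Theorem~\ref{thm:main}). For the $\ell_p$-norm, a budget of about $Q$ queries buys distortion $1+4Q^{-1/p}$. For the sum of the $\ell$ largest costs, the optimal distortion drops from $5$ to $1$ at about $n/\ell$ queries. In peer selection it drops from $2$ to $1$ at the same point.

\smallskip
$\bullet$ For the utilitarian objective, $O(k^2\eps^{-6}L^4)$ queries give distortion $1+\eps$ (Corollary~\ref{cor:util}). The earlier bounds with so few queries are larger constants, in peer selection or on the line, and without fairness constraints.

\subsection{Our techniques}
Split the cost of a voter $u$ into her distance $a_u$ to her top choice and an \emph{excess}. Nothing in the rankings reveals $a_u$, so with $o(n)$ queries we cannot even estimate the optimal cost. However, every committee pays $a_u$. The excess is controlled by the position of $u$'s top choice, and other voters do rank that candidate.

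Our key step is to partition the voters into $O(\log n)$ \emph{strata} with one property that holds for all committees at once. The excess of every voter in a stratum is at most four times a cost that is paid by an $\Omega(1/k)$ fraction of a population at least as large as the stratum (Lemma~\ref{lem:strata}). We then poll a few random voters from each stratum and optimize over the poll. The poll may overlook a tiny fraction of each stratum. We charge the distances $a_u$ of the overlooked voters to the optimum with no loss. Their excesses add at most $4Q^{-1/p}$ times the cost that the poll does see, where $Q$ is proportional to the size of the poll. The lower bound hides one block of voters whose excess is exactly $4$, and shows that this accounting is tight.

\subsection{Further related work}
Several of our tools are known. The initial phase adapts Gonzalez's traversal~\cite{G85} and the matching step used for fair and matroid $k$-center~\cite{JNN20,CLLW16,GGTT25}. Repeatedly removing the half of the points that a sample covers best is the successive sampling of Mettu and Plaxton~\cite{MP04}. Sampling from strata is how Chen~\cite{C09} builds coresets, and coresets with an additive offset appear in~\cite{FSS20}. These clustering methods use the distance of every point to a reference solution, which we cannot obtain.

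Moving voters to their top choices is standard in metric distortion. On the line, Fotakis et al.~\cite{FGP24} use it to obtain egalitarian distortion $5$ with $O(k)$ queries, and constant utilitarian distortion with $O(k\log n)$ queries. Locating geometric thresholds in a ranking by binary search goes back to~\cite{ABFV21}, and is used to build an approximate metric in~\cite{PS25}. Optimal per-agent query bounds in the non-metric setting appear in~\cite{AFV26}. Guarantees for all symmetric norms are studied in~\cite{GKM17} for a single winner and in~\cite{CS19} for clustering with full information.

\smallskip
Section~\ref{sec:model} defines the problem and Section~\ref{sec:warm} treats the egalitarian objective. Section~\ref{sec:all} presents the polling algorithm and its guarantee for every norm. Section~\ref{sec:trade} proves the trade-off, using the lower bounds of Section~\ref{sec:lower}.

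\section{Problem Formulation}\label{sec:model}

Let $V$ be a set of $n\ge2$ voters, $C$ a set of $m\ge2$ candidates, and $d$ a pseudometric on $V\cup C$. Each voter $u$ ranks $C$ in non-decreasing order of $d(u,\cdot)$, with ties broken arbitrarily. Let $t(u)$ be her top choice and $a_u=d(u,t(u))$. In \emph{peer selection}, $V=C$, and we may assume that $t(u)=u$. For $S\subseteq C$, let $d(u,S)=\min_{c\in S}d(u,c)$ and $d_S=(d(u,S))_{u\in V}$.

\begin{definition}[Ordinal fair committee selection]
We are given the rankings, a nonempty family $\F$ of nonempty subsets of $C$ of size at most $k\le m$, and a monotone norm $\norm\cdot$ on $\mathbb R^V$ that is invariant under permuting coordinates. A \emph{query} reveals $d(u,c)$ for one voter $u$ and one candidate $c$. The goal is to choose $S\in\F$ with small social cost $\norm{d_S}$.
\end{definition}

The family $\F$ can express quotas on disjoint or overlapping groups, matroid constraints and budgets. Let $O\in\F$ be an optimal committee and $\OPT=\norm{d_O}$.

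\begin{definition}[Distortion]
A randomized algorithm has distortion at most $D$ with $q$ queries if, on every instance, it makes at most $q$ adaptive queries in every run and its output $S$ satisfies $\E\norm{d_S}\le D\cdot\OPT$.
\end{definition}

We scale the norm so that unit coordinate vectors have norm $1$. Then $\norm x_\infty\le\norm x\le\norm x_1$, and so the egalitarian optimum $\OPT_\infty$ is at most $\OPT$. For an integer $1\le\ell\le n$ and a real $p\ge1$, let $\norm x_{\ell,p}$ be the $\ell_p$-norm of the $\ell$ largest entries of $|x|$. The egalitarian objective is $\norm\cdot_{1,1}$ and the utilitarian objective is $\norm\cdot_{n,1}$.

\paragraph{Preliminaries.}
For every voter $u$ and committee $S$,
\begin{equation}\label{eq:top}
a_u\le d(u,S)\le a_u+d(t(u),S).
\end{equation}
Let $\kappa=3$ in general and $\kappa=2$ in peer selection. Following the path $v,c,u,t(u)$ shows that
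\begin{equation}\label{eq:kappa}
d(u,c)\le\tau\ \text{ and }\ d(v,c)\le\tau\quad\Longrightarrow\quad d(v,t(u))\le\kappa\tau .
\end{equation}
For non-negative $x,w\in\mathbb R^V$ and real $\ell\ge 0$, define
\begin{equation}\label{eq:Top}
\Top^w_\ell(x)=\max\Big\{\sum_u\mu_ux_u:\ 0\le\mu\le w,\ \sum_u\mu_u\le\ell\Big\}
=\int_0^\infty\min\big\{\ell,\ w(\{u:x_u>\tau\})\big\}\,d\tau ,
\end{equation}
where $w(Y)=\sum_{u\in Y}w_u$. We omit $w$ when all weights are $1$. The integral is concave in $w$, and it grows by a factor of at most $\beta$ when $\ell$ is multiplied by $\beta\ge1$. Fan's dominance theorem~\cite{F51} says that if $\Top_\ell(x)\le\Top_\ell(y)$ for $\ell=1,\dots,n$, then $\norm x\le\norm y$ for every monotone symmetric norm. Together with~\eqref{eq:Top}, it gives the following.

\begin{fact}\label{fact:fan}
Let $x,y\ge0$ and $\beta\ge1$. If $|\{u:x_u>\tau\}|\le\beta\,|\{u:y_u>\tau\}|$ for all $\tau\ge0$, then $\norm x\le\beta\norm y$.
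\end{fact}

We use two Chernoff bounds for a binomial variable $Z$ with mean $\mu$. They are $\Pr[Z\le(1-\eps)\mu]\le e^{-\eps^2\mu/2}$, and $\Pr[Z\ge2\mu']\le e^{-\mu'/3}$ for every $\mu'\ge\mu$.

\section{$5$-Distortion with $O(k^2\log m)$ queries}\label{sec:warm}

We begin with the egalitarian objective. The result also serves as the initial phase of our main algorithm. We need a search routine over several rankings. It plays the role of the median-of-medians routine in~\cite{GGTT25}, and is related to selection in sorted lists~\cite{FJ82}. The proof is in the appendix.

\begin{lemma}[Prefix search]\label{lem:search}
Fix voters $v_1,\dots,v_s$, with repetitions allowed. Let $\Pi$ be a known property of tuples consisting of one prefix of each voter's ranking. Suppose that $\Pi$ is preserved when prefixes grow, fails for the empty prefixes, and holds for the full rankings. Then $O(s\log m)$ queries suffice to find the least $\lambda$ for which the prefixes $\{c:d(v_i,c)\le\lambda\}$ satisfy $\Pi$, together with these prefixes.
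\end{lemma}

\begin{theorem}\label{thm:warm}
A deterministic algorithm with $O(k^2\log m)$ queries finds $S_0\in\F$, a set $W$ of at most $k$ voters, and a number $\Lambda_0\le\OPT_\infty$ with the following property. For every $u\in V$, some $v\in W$ satisfies
\begin{equation}\label{eq:witness}
d(v,t(u))\le3\Lambda_0\quad\text{and}\quad d(v,S_0)\le\Lambda_0 .
\end{equation}
Consequently $d(u,S_0)\le a_u+4\Lambda_0$ for all $u$, and the egalitarian distortion is at most $5$.
\end{theorem}

\begin{proof}
Choose $v_1$ arbitrarily. For $i=1,\dots,k$, let
\[
r_i=\max_{u\in V}\min_{j\le i}d(v_j,t(u)),
\]
and let $v_{i+1}$ be a voter attaining the maximum. We find $r_i$ by Lemma~\ref{lem:search}, with the property that the prefixes together contain every top choice. To find $v_{i+1}$, we compute the prefixes $\{c:d(v_j,c)<r_i\}$ by binary search and take a voter whose top choice lies in none of them.

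Let $\lambda_i$ be the least $\lambda$ for which some feasible committee contains distinct candidates $c_1,\dots,c_i$ with $d(v_j,c_j)\le\lambda$ for all $j\le i$. Set $\lambda_i=\infty$ if no feasible committee has at least $i$ members. Otherwise Lemma~\ref{lem:search} finds $\lambda_i$ and such a committee. Take the index $i$ minimizing $\max\{r_i/3,\lambda_i\}$. Return this minimum as $\Lambda_0$, together with $W=\{v_1,\dots,v_i\}$ and the committee found for $\lambda_i$. Then~\eqref{eq:witness} holds, and we have used $O(k^2\log m)$ queries.

To bound $\Lambda_0$, assign each voter to one nearest member of an egalitarian optimum. Let $i^*\le k$ be the largest index such that $v_1,\dots,v_{i^*}$ are assigned to distinct members. Then $\lambda_{i^*}\le\OPT_\infty$. The voter $v_{i^*+1}$ is assigned to the same member as some $v_j$ with $j\le i^*$, so~\eqref{eq:kappa} gives $r_{i^*}\le d(v_j,t(v_{i^*+1}))\le3\,\OPT_\infty$. The last claim follows from~\eqref{eq:top}.
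\end{proof}

Suppose that $\F$ consists of the bases of a matroid, as it does for quotas on disjoint groups. Then the test defining $\lambda_i$ is a matroid intersection problem, and the algorithm runs in polynomial time.

\section{$(5+\eps)$-Distortion for every norm}\label{sec:all}

\begin{theorem}\label{thm:all}
For every family $\F$ and every monotone symmetric norm, $O(k^2\eps^{-2}L^4)$ queries suffice for distortion $5+\eps$, and for distortion $2+\eps$ in peer selection. The queries do not depend on the norm.
\end{theorem}

\subsection{Overview}
We prove bounds with an error of $O(\eps)$, which suffices after rescaling $\eps$. Assume that $1/\eps$ is an integer and at least $10$. Set
\[
\gamma=\frac1{18k},\qquad \delta=\frac\eps{n^2},\qquad s=\big\lceil27k\ln(2n^2/\delta)\big\rceil .
\]
Algorithm~\ref{alg:poll} makes all the queries, both here and in Section~\ref{sec:trade}. Its parameter $M$ is the number of voters polled per stratum. If it stops in the initial phase, then $d(u,S_0)=a_u$ for all $u$, so $S_0$ is optimal for every norm. From now on we assume that $\Lambda_0>0$.

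\begin{algorithm}[t]
\caption{Stratified poll with parameter $M$}\label{alg:poll}
\smallskip
\textbf{Initial phase.} Compute $S_0,W,\Lambda_0$ by Theorem~\ref{thm:warm}. If $\Lambda_0=0$, elect $S_0$ and stop.

\smallskip
\textbf{Main phase.} Let $X_1=V\setminus W$. For $j=1,2,\dots$, while $X_j\ne\emptyset$:
\begin{enumerate}
\item Draw $s$ voters from $X_j$ independently and uniformly. Call $u\in X_j$ \emph{$\lambda$-central} if at least $4\gamma s$ of the draws are within distance $\lambda$ of $t(u)$.
\item By Lemma~\ref{lem:search}, find the least $R_j$ such that at least half of $X_j$ is $R_j$-central. Let the stratum $P_j$ be the set of $R_j$-central voters, and let $X_{j+1}=X_j\setminus P_j$.
\end{enumerate}

\textbf{Final phase.}
\begin{enumerate}
\item Give weight $w_u=1$ to the voters in $W$ and in strata of size at most $M$. From each larger stratum $P_j$, draw $M$ voters independently and uniformly. Each draw adds $|P_j|/M$ to the weight of the drawn voter, which is initially $0$. Let $B=\{v:w_v>0\}$.
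\item Query $a_v$ for all $v\in B$, and let $\Lambda=\max\{\Lambda_0,\max_{v\in B}a_v\}$.
\item Take the thresholds $(1+\eps)^i\eps\Lambda/n$ for $i=0,1,\dots$, up to the first that is at least $8n\Lambda$. Locate each threshold in the ranking of each $v\in B$ by binary search. Let $\tilde d(v,c)$ be the least threshold that is at least $d(v,c)$. If there is none, let $\tilde d(v,c)$ be the distance from $v$ to her last choice.
\item Let $d'$ be the shortest-path metric on $B\cup C$ with an edge of length $\tilde d(v,c)$ for each $v\in B$, $c\in C$.
\end{enumerate}
\end{algorithm}

\subsection{Main phase}
Each stratum contains at least half of the remaining voters, so there are at most $\log_2n+1\le n$ strata. For a committee $S$, let $\rho_j(S)$ be the $\lceil\gamma|X_j|\rceil$-th largest cost $d(v,S)$ among $v\in X_j$. At least $\gamma|X_j|$ voters of $X_j$ pay $\rho_j(S)$ or more, and fewer than $\gamma|X_j|$ pay strictly more.

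\begin{lemma}[Strata]\label{lem:strata}
With probability at least $1-\delta$, the following holds for all $j$, all $u\in P_j$ and all $S\in\F$. At least $\gamma|X_j|$ voters $v\in X_j$ satisfy
\[
d(v,t(u))\le\kappa\rho_j(S)\quad\text{and}\quad d(v,S)\le\rho_j(S).
\]
In particular, $d(u,S)\le a_u+4\rho_j(S)$.
\end{lemma}

\begin{proof}
Condition on $X=X_j$, and consider the closed balls centered at the top choices of voters in $X$. We claim that, except with probability $\delta/n$:
\begin{itemize}
\item[(i)] each ball with fewer than $2\gamma|X|$ voters of $X$ contains fewer than $4\gamma s$ draws;
\item[(ii)] each ball with at least $8\gamma|X|$ voters of $X$ contains at least $4\gamma s$ draws.
\end{itemize}
Balls with a common center are nested, so each statement has to be checked for only one set of voters per center. The Chernoff bounds give a failure probability of at most $2ne^{-2\gamma s/3}\le\delta/n$. By a union bound, (i) and (ii) hold for all $j$ with probability at least $1-\delta$. Assume that they do.

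Fix any $S\in\F$ and let $\rho=\rho_j(S)$. Group the voters of $X$ who pay at most $\rho$ by their nearest member of $S$. Call a group large if it has at least $8\gamma|X|$ voters. Fewer than $(8k+1)\gamma|X|\le|X|/2$ voters of $X$ lie outside the large groups. If $u$ is in a large group, then by~\eqref{eq:kappa} the whole group is within $\kappa\rho$ of $t(u)$. By (ii), $u$ is $\kappa\rho$-central. Hence $R_j\le\kappa\rho$.

Now let $u\in P_j$. By (i), at least $2\gamma|X|$ voters of $X$ are within $R_j$ of $t(u)$. Fewer than $\gamma|X|$ of them pay more than $\rho$. This proves the first claim, and the second follows from~\eqref{eq:top}.
\end{proof}

We call the strata \emph{good} if the conclusion of Lemma~\ref{lem:strata} holds.

\subsection{Final phase}
We record the properties of the poll that both analyses use.

\begin{lemma}\label{lem:poll}
Algorithm~\ref{alg:poll} has the following properties.
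\begin{itemize}
\item[(a)] Given the strata, $\E w_u=1$ for all $u$. In every run, $W\subseteq B$ and $1\le w_v\le n$ for $v\in B$.
\item[(b)] $\Lambda\le\OPT$, and $d(v,S_0)\le5\Lambda$ for $v\in B$.
\item[(c)] $d'\ge d$ on $B\cup C$. If $v\in B$, $c\in C$ and $d(v,c)\le8n\Lambda$, then $d'(v,c)\le(1+\eps)d(v,c)+\eps\Lambda/n$.
\item[(d)] The number of queries is $O(k^2L+kL^3+|B|\eps^{-1}L^2)$, where $|B|\le\min\{n,\,k+M(\log_2n+1)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) holds by construction. Part (b) follows from Theorem~\ref{thm:warm} and $a_v\le\OPT_\infty$. For (c), each edge is at least as long as the true distance, so the same is true of each path. The upper bound already holds for $\tilde d$. For (d), the main phase calls Lemma~\ref{lem:search} $O(L)$ times with $s=O(kL)$. The final phase locates $O(L/\eps)$ thresholds per polled voter, with $O(\log m)$ queries each.
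\end{proof}

For the rest of this section, let $M=\lceil(18k^2/\eps)\ln(2kn/\delta)\rceil$ and $N(\tau)=|\{u:d(u,O)>\tau\}|$. Call a voter $u$ \emph{$\tau$-served} if $d(u,O)\le\tau$ and some $v\in B$ satisfies $d(v,t(u))\le\kappa\tau$ and $d(v,O)\le\tau$.

\begin{lemma}\label{lem:served}
With probability at least $1-2\delta$, for every $\tau\ge0$, at most $(1+\eps)N(\tau)$ voters are not $\tau$-served.
\end{lemma}

\begin{proof}
Condition on good strata, and assign each voter to one nearest member of $O$. A fixed set $Y\subseteq X_j$ surely meets $B$ if it meets a stratum that is polled in full. Otherwise it misses $B$ with probability
\[
\prod_{i\ge j}\big(1-|Y\cap P_i|/|P_i|\big)^M\le e^{-M|Y|/|X_j|}.
\]
We apply this to two kinds of sets. For each $u\in P_j$, take the set of voters given by Lemma~\ref{lem:strata} for $S=O$. For each $j$ and $o\in O$, consider the nested sets
\[
Y_{j,o}(\tau)=\{v\in X_j:\ v\text{ is assigned to }o\text{ and }d(v,o)\le\tau\},
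\]
and take the smallest one with at least $\eps\gamma|X_j|/k$ elements, if there is one. There are at most $2kn$ sets in total, and each misses $B$ with probability at most $e^{-M\eps\gamma/k}\le\delta/(2kn)$. Assume that all of them meet $B$.

Fix $\tau$ and consider a voter $u$ with $d(u,O)\le\tau$. If $u\in W$, she is $\tau$-served with $v=u$. If $u\in P_i$ and $\rho_i(O)\le\tau$, she is $\tau$-served by a set of the first kind. So we are done unless $\rho_j(O)>\tau$ for some $j$. Take the least such $j$, and note that $N(\tau)\ge\gamma|X_j|$. Each remaining voter $u$ lies in some $Y_{j,o}(\tau)$. If this set has at least $\eps\gamma|X_j|/k$ elements, then it meets $B$, and $u$ is $\tau$-served by~\eqref{eq:kappa}. The smaller sets together contain at most $\eps\gamma|X_j|\le\eps N(\tau)$ voters.
\end{proof}

\subsection{Putting everything together}
We elect a committee $S\in\F$ minimizing $\norm{b_S}$, where the vector $b_S$ is computed from the poll. In the general setting, let
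\[
b_S(u)=d'(t(u),S).
\]
In peer selection, let $b_S(u)$ be the minimum of $d'(u,S)$ and of all values $d'(u,v)$ such that $v\in B$ and $u$ ranks some member of $S$ above $v$.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The query bound follows from Lemma~\ref{lem:poll}(d). By~\eqref{eq:top} and $d'\ge d$, in every run
\begin{equation}\label{eq:valid}
\norm{d_S}\le\norm a+\norm{b_S}\le\OPT+\norm{b_S}\ \text{ in general},\qquad \norm{d_S}\le\norm{b_S}\ \text{ in peer selection}.
\end{equation}
By~\eqref{eq:witness} and Lemma~\ref{lem:poll}(c), also in every run
\begin{equation}\label{eq:fallback}
\norm{b_{S_0}}\le4(1+\eps)n\Lambda+2\eps\Lambda\le5n\Lambda .
\end{equation}
So the output never costs more than $6n\,\OPT$, and the failure event of Lemma~\ref{lem:served} adds only $O(\eps)$ to the distortion. Assume that this event does not occur. Let $K=4$ in general and $K=2$ in peer selection. By~\eqref{eq:valid}, it suffices to show that some feasible committee $S$ has $\norm{b_S}\le(K+O(\eps))\OPT$.

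In the general setting, if $\OPT>n\Lambda$, then $S_0$ is such a committee by~\eqref{eq:fallback}. In peer selection, $\OPT\le\norm{d_{S_0}}\le4n\Lambda$ always holds. So in both settings we may assume that $\kappa\norm{d_O}_\infty\le8n\Lambda$.

Let $\tau\le\norm{d_O}_\infty$, and let $u$ be $\tau$-served through $v\in B$. We claim that
\begin{equation}\label{eq:bO}
b_O(u)\le K(1+\eps)\tau+2\eps\Lambda/n .
\end{equation}
All distances used below are at most $8n\Lambda$, so Lemma~\ref{lem:poll}(c) applies to them. In the general setting, \eqref{eq:bO} follows from $b_O(u)\le d'(v,t(u))+d'(v,O)$. In peer selection, the same inequality gives~\eqref{eq:bO} if $d(u,v)\le\tau$. Otherwise $d(u,O)\le\tau<d(u,v)\le2\tau$. Then $u$ ranks a member of $O$ above $v$, so $b_O(u)\le d'(u,v)$, and~\eqref{eq:bO} follows again.

Define $y_u=\max\{0,\,b_O(u)-2\eps\Lambda/n\}/(K(1+\eps))$. By~\eqref{eq:bO} and Lemma~\ref{lem:served}, we have $|\{u:y_u>\tau\}|\le(1+\eps)N(\tau)$ for $\tau\le\norm{d_O}_\infty$. At $\tau=\norm{d_O}_\infty$ both sides are zero, so the inequality holds for all $\tau\ge0$. Fact~\ref{fact:fan} gives
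\[
\norm{b_O}\le K(1+\eps)^2\OPT+2\eps\Lambda\le(K+O(\eps))\OPT. \qedhere
\]
\end{proof}

\begin{remark}[Running time]
The exact minimization takes $m^{O(k)}\poly(n)$ time by enumeration, given oracles for $\F$ and the norm. In the general setting it is an ordinary clustering problem in the known metric $d'$. By the same proof, an $\alpha$-approximation for it gives distortion $1+(4+O(\eps))\alpha$. The peer-selection bound cannot be expected in polynomial time, because approximating fair $k$-center within $3-\eps$ is NP-hard~\cite{T26}.
\end{remark}

\section{The trade-off below $5$}\label{sec:trade}

Throughout this section the norm is $\norm\cdot=\norm\cdot_{\ell,p}$.

\begin{theorem}\label{thm:main}
Let $1<D<5$ and $Q^*=\min\{n,\ (n/\ell)(4/(D-1))^p\}$.
\begin{itemize}
\item[(i)] For every family $\F$, distortion $D$ is achievable with $Q^*\cdot\poly(k,p,\log(nm),1/(D-1))$ queries.
\item[(ii)] If $k\ge2$ and $m>n$, then distortion $D$ requires $\Omega\big((D-1)(5-D)^2Q^*/p\big)-k$ queries, even if all committees of size $k$ are feasible.
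\end{itemize}
\end{theorem}

Part (ii) is proved in Section~\ref{sec:lower}. For part (i), fix $Q\ge1$ and run Algorithm~\ref{alg:poll} with
\[
\eta=\frac\ell n\min\Big\{\eps^2,\frac\gamma{2Q}\Big\},\qquad
M=\Big\lceil\frac3{\eps^2\eta}\ln\frac{2nm^k}\delta\Big\rceil .
\]
Let $x_S(u)=d(u,S)^p$, and let $\Phi(S)=\Top^w_\ell(x_S)^{1/p}$ be the social cost of $S$ in the weighted poll. Define $\Phi'(S)$ in the same way from $d'$. The algorithm knows $\Phi'$, and it elects a feasible committee that minimizes $\Phi'$.

\begin{theorem}\label{thm:upper}
This algorithm makes $O(k^2\eps^{-5}L^4\min\{n,Qn/\ell\})$ queries. If it minimizes $\Phi'$ within a factor $\alpha\ge1$, its distortion is at most $\alpha(1+4Q^{-1/p})(1+O(\eps))$.
\end{theorem}

We first describe what the poll sees, then bound what it overlooks, and prove the theorem at the end of the section. Until then, we fix good strata and take probabilities over the final phase.

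\subsection{What the poll sees}
Let $h_j=\lfloor\eta|P_j|\rfloor$. Let $H$ consist of the $h_j/\eps$ voters with the largest $a_u$ in each stratum $P_j$. This set does not depend on the poll or on any committee, and $|H|\le\eta n/\eps\le\eps\ell$. Define
\[
A=\sum_{u\in H}a_u^p,\qquad \widehat A=\sum_{u\in H}w_ua_u^p,\qquad y_S(u)=x_S(u)-a_u^p\,\one[u\in H]\ \ge0 .
\]
Then $\E\widehat A=A\le\OPT^p$. The algorithm has no estimate of $A$. We will use only that $A$ and $\widehat A$ cancel in expectation.

For $S\in\F$, let $T_S$ consist of the $h_j$ voters with the largest $y_S(u)$ in each stratum $P_j$. These are the voters that the poll may overlook. Let
\[
z_S(u)=\begin{cases}a_u&\text{if }u\in T_S,\\ d(u,S)&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:seen}
There is an event $\Ev$ of probability at least $1-\delta$ on which, for all $S\in\F$,
\[
(1-\eps)\norm{z_S}^p\le(1+2\eps)\Phi(S)^p+A-\widehat A .
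\]
\end{lemma}

\begin{proof}
Let $\Ev$ be the event that the following two statements hold.
\begin{itemize}
\item[(E1)] Every set $Y=\{u\in P_j:y_S(u)>\tau\}$ with $|Y|>\eta|P_j|$ has $w(Y)\ge(1-\eps)|Y|$.
\item[(E2)] $w(H\cap P_j)\le2\eta|P_j|/\eps$ for all $j$. In particular, $w(H)\le2\eps\ell$.
\end{itemize}
Both are certain for strata that are polled in full. Over all $j$, $S$ and $\tau$, there are at most $nm^k$ sets in (E1), and each fails with probability at most $e^{-\eps^2\eta M/2}$. Each stratum violates (E2) with probability at most $e^{-\eta M/(3\eps)}$. Hence $\Pr[\Ev]\ge1-\delta$.

Assume $\Ev$, fix $S$, and write $T=T_S$. By definition,
\[
z_S(u)^p\le y_S(u)\,\one[u\notin T]+a_u^p\,\one[u\in H\cup T].
\]
In each stratum, $T\setminus H$ has at most $\eps$ times as many voters as $H$, and none of them has a larger $a_u$ than any voter of $H$ in that stratum. So the second term sums to at most $(1+\eps)A$.

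For the first term, suppose that some voter of $P_j\setminus T$ has $y_S(u)>\tau$. Then at least $h_j+1>\eta|P_j|$ voters of $P_j$ do, so (E1) applies. Since the voters of $W$ have weight $1$, we obtain for every $\tau\ge0$
\[
(1-\eps)\,|\{u\notin T:y_S(u)>\tau\}|\le w(\{u:y_S(u)>\tau\}).
\]
By~\eqref{eq:Top} and the subadditivity of $\Top_\ell$, it follows that
\[
(1-\eps)\norm{z_S}^p\le\Top_\ell^w(y_S)+A .
\]
Finally, take a vector $\mu$ attaining $\Top^w_\ell(y_S)$ in~\eqref{eq:Top}, and raise $\mu_u$ to $w_u$ for $u\in H$. By (E2), this shows that
\[
\Top^w_\ell(y_S)+\widehat A\le\Top^w_{\ell+w(H)}(x_S)\le(1+2\eps)\Phi(S)^p. \qedhere
\]
\end{proof}

\subsection{What the poll overlooks}

\begin{lemma}\label{lem:unseen}
For every $S\in\F$, we have $\norm{d_S}\le(1+4Q^{-1/p})\norm{z_S}$.
\end{lemma}

\begin{proof}
Write $\rho_j=\rho_j(S)$. The vector $d_S-z_S$ vanishes outside $T_S$. By Lemma~\ref{lem:strata}, its entries on $T_S\cap P_j$ lie in $[0,4\rho_j]$. Therefore
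\begin{equation}\label{eq:excess}
\norm{d_S-z_S}^p\le4^p\eta\sum_j|P_j|\rho_j^p .
\end{equation}
At least $\gamma|X_j|$ voters of $X_j$ pay $\rho_j$ or more, and at most $\eta|X_j|\le\gamma|X_j|/2$ of them belong to $T_S$. So $z_S$ has at least $\gamma|X_j|/2$ entries that are at least $\rho_j$. Given $\tau\ge0$, let $j$ be the least index with $\rho_j^p>\tau$, if there is one. Then
\[
\sum_{i:\,\rho_i^p>\tau}|P_i|\le|X_j|\le\frac2\gamma\,|\{u:z_S(u)^p>\tau\}| .
\]
If there is no such index, the sum on the left is empty. Integrating over $\tau$ gives
\[
\sum_j|P_j|\rho_j^p\le\frac2\gamma\sum_uz_S(u)^p\le\frac{2n}{\gamma\ell}\norm{z_S}^p .
\]
Since $\eta\le\gamma\ell/(2Qn)$, inequality~\eqref{eq:excess} gives $\norm{d_S-z_S}\le4Q^{-1/p}\norm{z_S}$. The triangle inequality completes the proof.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
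We have $M=O(k^2\eps^{-4}L\cdot Qn/\ell)$, so Lemma~\ref{lem:poll}(d) gives the query bound. Let $S$ be the output.

\emph{Bounds that hold in every run.} The function $\Phi$ is a monotone seminorm of the cost vector, because it is a maximum of weighted $\ell_p$-seminorms. By Lemma~\ref{lem:poll}(a), $\Phi(S')\ge\max_{v\in B}d(v,S')$ for every committee $S'$. Let $S^\circ$ minimize $\Phi$ over $\F$. Then $\Phi(S^\circ)\le\Phi(S_0)\le5n\Lambda$, so Lemma~\ref{lem:poll}(c) applies to the distance from each polled voter to $S^\circ$. Hence
\begin{equation}\label{eq:round}
\Phi(S)\le\Phi'(S)\le\alpha\Phi'(S^\circ)\le\alpha\big((1+\eps)\Phi(S^\circ)+\eps\Lambda\big)\le\alpha\Gamma,
\qquad\text{where }\Gamma=(1+\eps)\Phi(O)+\eps\,\OPT.
\end{equation}
The same chain gives $\Phi(S)\le6\alpha n\Lambda$. Since $W\subseteq B$, inequalities~\eqref{eq:top} and~\eqref{eq:witness} imply $d(u,S)\le a_u+3\Lambda+6\alpha n\Lambda$ for all $u$. Thus $\norm{d_S}\le10\alpha n^2\OPT$. The runs in which the strata are not good or $\Ev$ fails have probability at most $2\eps/n^2$, so they add $O(\alpha\eps)$ to the distortion.

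\emph{The remaining runs.} Condition on good strata. Since~\eqref{eq:Top} is concave in $w$ and $\E w_u=1$, we have $\E\,\Phi(O)^p\le\OPT^p$. By Minkowski's inequality, $\E\,\Gamma^p\le(1+2\eps)^p\OPT^p$. Moreover, $\E\widehat A=A$ and $\widehat A\le nA$, so
\[
\E\big[(A-\widehat A)\one_\Ev\big]\le\E\big[\widehat A\,\one_{\neg\Ev}\big]\le\delta nA\le\eps\,\OPT^p .
\]
Lemma~\ref{lem:seen} and~\eqref{eq:round} now give
\[
\E\big[\norm{z_S}^p\one_\Ev\big]\le\frac{1+3\eps}{1-\eps}\,\big(\alpha(1+2\eps)\OPT\big)^p .
\]
By Jensen's inequality, $\E[\norm{z_S}\one_\Ev]\le\alpha(1+O(\eps))\OPT$. Lemma~\ref{lem:unseen} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\theta=D-1$, and choose $Q$ so that $4Q^{-1/p}=\theta(1-1/(2p))$. Then $1\le Q\le2(4/\theta)^p$. Apply Theorem~\ref{thm:upper} with $\alpha=1$ and with $\eps$ a sufficiently small constant multiple of $\theta/p$.
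\end{proof}

\begin{corollary}\label{cor:util}
For the utilitarian objective and every family $\F$, $O(k^2\eps^{-6}L^4)$ queries give distortion $1+\eps$. Under matroid constraints, they give distortion $8+\eps$ in polynomial time.
\end{corollary}

\begin{proof}
Take $\ell=n$, $p=1$ and $Q=4/\eps$ in Theorem~\ref{thm:upper}, and rescale $\eps$. Under matroid constraints, minimizing $\Phi'$ is a weighted matroid median problem in the metric $d'$, which has a polynomial-time $8$-approximation~\cite{S16}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section every committee of size $k$ is feasible, and the norm is $\norm\cdot_{\ell,p}$. The first bound is Theorem~\ref{thm:main}(ii).

\begin{theorem}\label{thm:lower}
Let $k\ge2$, $m>n$ and $0<\theta<4$. If a randomized algorithm has distortion at most $1+\theta$ with $q$ queries, then
\[
q+k\ \ge\ \frac{\theta(4-\theta)^2}{1920\,e\,p}\ \min\Big\{n,\ \frac n\ell\Big(\frac4\theta\Big)^p\Big\}.
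\]
\end{theorem}

\begin{proof}
Denote the minimum by $Q^*$, and set
\[
\sigma=\frac{4-\theta}{4p},\qquad a=\frac4{\theta(1+\sigma)},\qquad \nu=\frac{10}{p\theta\sigma}=\frac{40}{\theta(4-\theta)},\qquad g=\Big\lceil\frac{\nu\ell}{a^p}\Big\rceil .
\]
Then $a\ge1$, $a^p\ge(4/\theta)^p/e$ and $\nu\ge10$, which gives $n/g\ge Q^*/(2e\nu)$. The claimed bound is $q+k\ge\sigma Q^*/(12e\nu)$, so it suffices to prove $q+k\ge\sigma n/(6g)$. This is trivial if $n/g<2$. So assume that $J=\lfloor n/g\rfloor\ge2$.

\emph{The instances.} Divide the voters into $J$ blocks, each with at least $g$ voters. Block $i$ is located at a point $u_i$. The candidates are $c_0,c_1,\dots,c_J$, and any further candidates are copies of $c_0$. The voters of block $i$ rank $c_i$ first, then $c_0$ and its copies, and then the rest in a fixed order.

For a hidden index $h\in\{1,\dots,J\}$, take the shortest-path metric of the following graph. For each $i\ne h$, join $u_i$ to $c_i$ and to $c_0$ by edges of length $1$, and to $c_h$ by an edge of length $3$. Join $u_h$ to $c_h$ by an edge of length $a$. The distances are
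\[
\begin{array}{c|ccc}
 & c_i & c_0 & c_j\ (j\ne0,i)\\\hline
u_i,\ i\ne h & 1&1&3\\
u_i,\ i=h & a&a+4&a+4
\end{array}
\]
The rankings are consistent with this metric for every $h$. A query to a voter outside block $h$ has an answer that does not depend on $h$.

\emph{The cost of omitting $c_h$.} Let $\beta$ be the minimum of $\ell$ and the size of block $h$. A committee containing $c_0$ and $c_h$ shows that $\OPT^p\le\beta a^p+\ell-\beta$. Either $\beta=\ell$ or $\beta a^p\ge\nu\ell$, and in both cases $\OPT^p\le(1+1/\nu)\beta a^p$. A committee without $c_h$ has cost at least $\beta^{1/p}(a+4)$. Its ratio to $\OPT$ is therefore at least
\[
\Big(1+\frac4a\Big)\Big(1+\frac1\nu\Big)^{-1/p}\ge1+\frac4a-\frac5{\nu p}=1+\theta\Big(1+\frac\sigma2\Big).
\]

\emph{Finding $c_h$.} Fix the algorithm's random bits, and answer all queries from the first row of the table. These answers also come from a metric, namely that of the tree in which each $u_i$ is joined to $c_i$ and $c_0$ by unit edges. The algorithm queries at most $q$ blocks and elects $k$ candidates. Unless $h$ is one of these at most $q+k$ indices, the run on instance $h$ is the same and omits $c_h$. So for a uniformly random $h$, the probability $\pi$ of electing $c_h$ is at most $(q+k)/J$.

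The expected ratio is at least $1+(1-\pi)\theta(1+\sigma/2)$. For this to be at most $1+\theta$, we need $\pi\ge\sigma/(2+\sigma)\ge\sigma/3$. Thus $q+k\ge\sigma J/3\ge\sigma n/(6g)$.
\end{proof}

In peer selection, the ranking of $c_0$ would expose the hidden block. The following bound, proved in the appendix, matches the constant $2$ in Theorem~\ref{thm:all}. With Theorem~\ref{thm:main}(i), it also shows that for fixed $p$ and $k\le n/2$, any fixed distortion in $(1,2)$ takes $n/\ell$ queries in peer selection, up to $\poly(k,\log n)$ factors.

\begin{theorem}\label{thm:peer}
In peer selection, a randomized algorithm with distortion $D<2$ and $q$ queries satisfies
\[
q+1\ge(2-D)\lfloor(n-k+1)/(2\ell)\rfloor .
\]
\end{theorem}

\section{Conclusions}

With a number of queries polynomial in $k$ and logarithmic in the size of the election, the optimal distortion of fair committee selection is $1$ for the utilitarian objective and $5$ for the egalitarian one. No monotone symmetric norm is harder than the egalitarian objective, and the norms $\norm\cdot_{\ell,p}$ interpolate between the two extremes by an explicit formula. None of these constants depends on the fairness constraints.

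Our query bounds are tight only up to the stated polynomial factors. In particular, they are quadratic in $k$, while the known lower bound for bounded distortion is $\Omega(k)$~\cite{BCF24}. We also leave open the trade-off below $5$ for general norms, and the exact trade-off below $2$ in peer selection when $p$ grows with $n$.

\appendix

\section{Omitted proof from Section~\ref{sec:warm}}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Describe a tuple of prefixes by its lengths $\mu\in\{0,\dots,m\}^s$. For $\mu_i\ge1$, the \emph{value} of list $i$ is the distance from $v_i$ to her $\mu_i$-th choice. The \emph{radius} of $\mu$ is the largest value. Let $\lambda^*$ be the required number, and let $x^*$ be the lengths of its prefixes. Every tuple satisfying $\Pi$ has radius at least $\lambda^*$.

Keep an interval $[l_i,r_i]$ for each list, initially $[0,m]$, and call the list active while $l_i<r_i$. In each step, set $\mu_i=\lceil(l_i+r_i)/2\rceil$ for all $i$, query the values that are not yet known, and test $\Pi(\mu)$. If no list is active, stop. Otherwise:
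\begin{itemize}
\item if $\Pi(\mu)$ holds, take an active list $i$ of largest value and set $r_i=\mu_i-1$;
\item if $\Pi(\mu)$ fails, take an active list $i$ of smallest value and set $l_i=\mu_i$.
\end{itemize}
Each step halves one interval and changes only one coordinate of $\mu$, so there are $O(s\log m)$ queries. Return the smallest radius of a tested tuple that satisfies $\Pi$.

Suppose, for a contradiction, that no tested tuple satisfying $\Pi$ has radius $\lambda^*$. We show by induction that $l_i\le x_i^*\le r_i$ for all $i$. In particular, inactive lists have $\mu_i=x_i^*$.

If $\Pi(\mu)$ holds, some value exceeds $\lambda^*$, and it belongs to an active list. So the chosen list has value greater than $\lambda^*$, that is, $x^*_i<\mu_i$. If $\Pi(\mu)$ fails, monotonicity gives a list $j$ with $x^*_j>\mu_j$. This list is active and has value at most $\lambda^*$. So the chosen list also has value at most $\lambda^*$, that is, $x_i^*\ge\mu_i$.

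The last tuple tested is therefore $x^*$, which satisfies $\Pi$ and has radius $\lambda^*$. This is a contradiction, so the algorithm returns $\lambda^*$. One more binary search in each list finds $x^*$.
\end{proof}

\section{Omitted proof from Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:peer}]
Let $J=\lfloor(n-k+1)/(2\ell)\rfloor$, and assume that $J\ge1$. Place $k-1$ \emph{remote} agents at distance $2n$ from every other agent. Divide the remaining agents into $J$ pairs of blocks, each block consisting of at least $\ell$ co-located agents. Blocks from different pairs are at distance $1$. The two blocks of a pair are at distance $2$, except for one hidden pair, whose blocks are at distance $1$. This is a pseudometric.

Each agent ranks herself first. An agent in a block then ranks her own block, the blocks of the other pairs, her partner block, and finally the remote agents. A remote agent ranks the others in a fixed order. These rankings are consistent with the distances for every choice of the hidden pair.

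The remote agents together with one agent of the hidden pair have cost at most $\ell^{1/p}$. Any other committee either omits a remote agent or leaves a whole block at distance $2$, so its cost is at least $2\ell^{1/p}$.

Fix the algorithm's random bits, and answer its queries as if no pair were hidden. The answer to a query depends on the status of at most one pair, and a committee containing all remote agents meets only one pair. So for a uniformly random hidden pair, the algorithm returns a committee of the first kind with probability at most $(q+1)/J$. Its expected ratio is at least $2-(q+1)/J$, which proves the bound.
\end{proof}

\end{document}
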